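# Regionalized Assortment Planning with Crossing Sub-Regions: Tight Lower Bounds up to Logarithmic Store Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** A retail chain gains from stocking the same product throughout a group of stores. Corsten, Hopf, Kasper, and Thielen study two such groupings: the whole chain and the single stores. They obtain a 2-approximation by optimizing for one grouping at a time, and they propose an extension with gains for sub-regions. We determine how far their guarantee can be improved in this extension, for unit size products, equal store capacities $K$, and nonnegative gains that add up.

If the $m$ stores are partitioned in $h\ge2$ ways, their method has ratio $h$. Using the recent Unique Games Theorem, we show that ratio $h-\varepsilon$ is NP-hard. This holds for every fixed $K$, and even when $K$ grows up to $c\ln m$ for a constant $c=c(h,\varepsilon)>0$. The range is optimal up to the constant, since randomized rounding is nearly optimal once $K$ is a large multiple of $\ln m$.

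For fixed $K$, it follows that the approximation threshold is the width of the prescribed refinement order on the partitions. We also find the exact threshold for fixed $K$ when gains are proportional to local profits. The lower bounds need partitions that cross, so they do not apply to the original two-level model.

## 1 Introduction

Two groupings of the stores of a chain can be related in two ways:

- They can be *nested*, as with sales districts inside states. Decisions can then be passed down from larger to smaller regions.
- They can *cross*, as with districts and store formats. A product then earns both gains with one shelf slot only if the district and the format agree on it.

A simple policy is to plan for the most valuable grouping and ignore the others. In this paper, we show that no efficient algorithm has a better worst-case ratio when the groupings may cross, unless the capacity is at least of the order of the logarithm of the number of stores.

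### 1.1 Previous Work

The regionalized assortment planning problem (APP) was introduced in [3]. There, the authors prove strong NP-hardness and solve the problem in polynomial time for fixed $K$. They also consider the best purely common and the best purely local solution, with values $W$ and $V$. The better of the two has ratio at most $1+\min\{V/W,W/V\}\le2$. Gains for sub-regions are left for future research.

For $K=1$, the model with sub-regions is welfare maximization with hypergraph valuations [1], or equivalently maximum edge-colored clustering [4]. A minimization version with several colors per node is treated in [10]. For $K=1$ and regions of at most $r$ stores, [1] gives an $r$-approximation and notes a lower bound of $r^{1-o(1)}$ inherited from the independent set problem. That bound does not keep the number of groupings fixed. With $h$ groupings and one private product per region, one obtains the independent set problem in $h$-partite graphs, which has an $h/2$-approximation [6]. Such instances therefore give no hardness at all for two groupings. We know of no earlier tight bound in terms of $h$.

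Our reduction follows the long code method for problems with hard constraints [9], including the use of a wildcard symbol [5, 11]. It starts from Khot's Unique Games Conjecture [7], whose proof appeared in the 2026 preprint [15]. Readers who prefer not to rely on that preprint may read our NP-hardness statements as conditional on the conjecture.

### 1.2 Our Contribution

We prove that the ratio $h$ is optimal for $h$ arbitrary groupings and all capacities up to $c\ln m$ (Theorem 1). For two arbitrary groupings, the refined bound of [3] is also optimal, for every rational value of $V/W$ (Corollary 1). For fixed $K$, we derive the exact thresholds for every pattern of nested and crossing groupings (Theorem 4) and for proportional gains (Theorem 5).

The main difficulty is to let $K$ grow. The usual method combines a unique game with an integrality gap instance, and the number of labels of the game depends on that instance. Our gap instance has size exponential in $K$. We overcome this by dividing its solutions into a number of types that does not depend on $K$ (Lemma 3). One label size then serves all capacities.

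## 2 Formulation as an Integer Program

We write $[n]=\{1,\dots,n\}$. A *grouping* is a partition of the stores, and its parts are called *regions*. Regions of different groupings are treated as different even if they contain the same stores.

**Assumption 1** *The model with sub-regions is as follows:*

- *There are $n$ products, and each of the $m$ stores carries at most $K$ of them.*
- *For each product $j$ and region $R$, a rational gain $g_{jR}\ge0$ is earned if all stores of $R$ carry $j$.*
- *The profit is the sum of all gains earned.*

For groupings $\Pi_1,\dots,\Pi_h$, this gives the program

$$
\begin{array}{lll}
\textbf{maximize} & \displaystyle\sum_{i=1}^h\sum_{R\in\Pi_i}\sum_{j=1}^n g_{jR}z_{jR}\\[2mm]
\textbf{subject to} & \sum_{j}x_{jk}\le K & \text{for all } k,\\
& z_{jR}\le x_{jk} & \text{for all } j,\ R,\ k\in R,\\
& x_{jk},z_{jR}\in\{0,1\}.
\end{array}
$$

The integer program of [3], with common profits $w_j$ and local profits $v_{jk}$, corresponds to two particular groupings. The single stores have gains $v_{jk}$, and the whole chain has gains $\max\{0,w_j-\sum_kv_{jk}\}$.

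Let $V_i$ be the largest profit obtainable from $\Pi_i$ alone. It is attained by giving each region of $\Pi_i$ its $K$ best products. As in [3],

$$\mathrm{OPT}\le V_1+\dots+V_h\le h\cdot\max_iV_i. \tag{1}$$

## 3 Computational Complexity

Call a function $K(\cdot)$ *$c$-bounded* if $K(m)$ is a positive integer, is computable in time polynomial in $m$, and is at most $c\ln m$ for all large $m$. Constant capacities are $c$-bounded for every $c>0$.

**Theorem 1.** *For all $h\ge2$ and $\varepsilon>0$, there is $c>0$ such that the following holds for every $c$-bounded function $K(\cdot)$. Consider instances with $h$ groupings, $m$ stores, capacity $K=K(m)$, $O_{h,\varepsilon}(K)$ products, and $V_1=\dots=V_h=K$. It is NP-hard to distinguish between these cases:*

1. *Some solution earns at least $(1-\varepsilon)K$ from each grouping.*
2. *Every solution earns at most $(1+\varepsilon)K$ in total.*

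We may assume that $\varepsilon<1$ is rational. The proof uses the constants

$$\delta=\frac{\varepsilon}{6h},\qquad q=\left\lceil\frac{44h}{\delta^4}\right\rceil,\qquad C=\ln\frac{4h}{\delta^2},\qquad T=\left\lceil\frac{4h^6(C+1)}{\delta^4}\right\rceil ,$$

none of which depends on $K$.

### 3.1 Tables and Strategies

The products are the triples in $[T]\times[K]\times[q]$. A *table* is a matrix $A\in[q]^{T\times K}$. Its rows $A_1,\dots,A_T$ lie in $X=[q]^K$, and its *list* is

$$L(A)=\{(t,l,A_{tl}):t\in[T],\ l\in[K]\}.$$

Each region will have a table and will gain only from the products on its list.

A *strategy* $s$ assigns to every table $A$ a set $s(A)\subseteq L(A)$ with $|s(A)|\le K$. Its *value* is $\mathrm{val}(s)=\mathbb E|s(A)|/K$, where $A$ is uniform. The *density* of a set is its probability under the uniform distribution. A set of tables is *dense* if its density is at least $e^{-CK}$.

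We first show that, on a dense set of tables, a strategy draws nearly its average number of products from a given random set. The proof adapts the planting argument of [14] for the spread lemma of [2]. For a set $Y$ of products, let

$$G(s,Y)=\{A:|s(A)\cap Y|\ge(\mathrm{val}(s)-2\delta)K\}.$$

**Lemma 1.** *Let $s$ be a strategy, and let $Y$ contain each product independently with probability $1/h$. Then $G(s,Y)$ is dense with probability at least $1-\delta$.*

*Proof.* Since $|s(A)|\le K$, the set $H=\{A:|s(A)|\ge(\mathrm{val}(s)-\delta)K\}$ has density at least $\delta$. Draw $A,A'$ uniformly from $H$, independently of each other and of $Y$. Put $S=s(A)$ and $S'=s(A')$. For a set $B$ of products, define

$$Z(B)=\mathbb E_{A'}\big[h^{|S'|}\,\mathbf 1[S'\subseteq B]\big].$$

For fixed $S$, the set $Y\cup S$ is distributed as $Y$ conditioned on containing $S$. Hence $\Pr[Y\cup S=B]=Z(B)\Pr[Y=B]$. Summing over all $B$ with $Z(B)<\delta/2$ gives

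$$\Pr[Z(Y\cup S)<\delta/2]\le\delta/2.$$

Let $Z'$ be the contribution to $Z(Y\cup S)$ of those $A'$ with $|S\cap S'|>\delta K$. A fixed set of $l$ products lies in $L(A')$ with probability at most $q^{-l}/\delta$. Averaging over $Y$ first and using $\binom Kl\le(eK/l)^l$, we get

$$\mathbb EZ'=\mathbb E\big[h^{|S\cap S'|}\,\mathbf 1[|S\cap S'|>\delta K]\big]\le\frac1\delta\sum_{l>\delta K}\binom Kl\Big(\frac hq\Big)^l\le\frac1\delta\sum_{l\ge1}\Big(\frac{eh}{\delta q}\Big)^l\le\frac{2eh}{\delta^2q}\le\frac{\delta^2}8 .$$

By Markov's inequality, $\Pr[Z'\ge\delta/4]\le\delta/2$.

Thus $Z(Y\cup S)-Z'\ge\delta/4$ with probability at least $1-\delta$. In that event, at least a fraction $(\delta/4)h^{-K}$ of the tables $A'\in H$ satisfy both $S'\subseteq Y\cup S$ and $|S\cap S'|\le\delta K$. These tables lie in $G(s,Y)$, whose density is therefore at least $(\delta^2/4)h^{-K}\ge e^{-CK}$. □

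Next, we confine the loss of density of a set $G\subseteq X^T$ to a few rows. Fix $0<\beta\le1$. Call $D\subseteq[T]$ *sufficient* for $G$ if there is a nonempty $G'\subseteq G$ such that, for all $A\in G'$ and $t\notin D$, the set

$$\{B_t:B\in G',\ B_1=A_1,\dots,B_{t-1}=A_{t-1}\}$$

has density at least $\beta$ in $X$. We call $G'$ a *witness*. The following count is modeled on Pajor's form of the Sauer–Shelah lemma [16].

**Lemma 2.** *The density of $G$ is at most $\sum_D\beta^{|D|}$, where $D$ ranges over the sets that are sufficient for $G$.*

*Proof.* We use induction on the number of rows. With no rows, either $G$ is empty or $\emptyset$ is sufficient, and the claim holds.

For $a\in X$, let $G_a$ consist of the members of $G$ with first row $a$, with that row deleted. For $D'\subseteq\{2,\dots,T\}$, let $\varphi(D')$ be the fraction of $a\in X$ for which $D'$ is sufficient for $G_a$. By induction, the density of $G$ is at most $\sum_{D'}\varphi(D')\beta^{|D'|}$.

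If $\varphi(D')\ge\beta$, combining the witnesses shows that $D'$ is sufficient for $G$, and its term is at most $\beta^{|D'|}$. If $0<\varphi(D')<\beta$, then $D'\cup\{1\}$ is sufficient for $G$, and the term is at most $\beta^{|D'|+1}$. Different sets $D'$ are charged to different sufficient sets. □

A *disagreement* of $h$ words of equal length is a position at which they are not all equal. Tables $A^1,\dots,A^h$ are *$D$-compatible* if, for every $t\notin D$, the rows $A^1_t,\dots,A^h_t$ have at most $\delta K/h$ disagreements. A set $D\subseteq[T]$ is *small* if $|D|\le\delta T/(2h)$.

**Lemma 3.** *Let $M=2^{q^{T^2}}$. For every $K$, the dense sets can be divided into at most $M$ types with the following property. For any $h$ types, not necessarily distinct, there is a small set $D$ such that any dense sets $G_1,\dots,G_h$ of these types contain $D$-compatible tables $A^i\in G_i$.*

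*Proof.* Let $F\subseteq[q]^N$ have density at least $e^{-\lambda}$, and let $\Delta$ be the expected Hamming distance from a uniform word to $F$. The bounded differences inequality [12] gives $e^{-\lambda}\le e^{-2\Delta^2/N}$, so $\Delta\le\sqrt{\lambda N}$. Given $h$ such sets, some word has total distance at most $h\sqrt{\lambda N}$ from them. Taking its nearest points shows:

(∗) Any $h$ subsets of $[q]^N$ of density at least $e^{-\lambda}$ contain words, one from each, with at most $h\sqrt{\lambda N}$ disagreements.

First, let $K<T$. There are at most $M$ sets of tables, so each dense set can form its own type. By (∗), there are tables $A^i\in G_i$ with at most $hK\sqrt{CT}$ disagreements in total. Let $D$ be the set of rows with more than $\delta K/h$ of them. Then $|D|\le h^2\sqrt{CT}/\delta\le\delta T/(2h)$.

Now let $K\ge T$. Put $\eta=\delta^2/h^4$ and $\beta=e^{-\eta K}$. The type of a dense set $G$ is a smallest sufficient set $D(G)$, with ties broken arbitrarily. There are at most $2^T\le M$ types. Lemma 2 gives $e^{-CK}\le2^T\beta^{|D(G)|}$, and hence $|D(G)|\le(C+1)/\eta$.

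The set $D=\bigcup_iD(G_i)$ depends only on the types, and $|D|\le h^5(C+1)/\delta^2\le\delta T/(2h)$. Build the tables $A^i$ row by row inside the witnesses $G_i'$. For $t\in D$, take any possible next rows. For $t\notin D$, each of the $h$ sets of possible next rows has density at least $\beta$. By (∗), we can choose rows with at most $hK\sqrt\eta=\delta K/h$ disagreements. □

These lemmas already give an example that needs no complexity assumption.

**Proposition 1.** *For every $K$, there is an instance with $h$ groupings and at most $q^{hTK}$ stores that has $\mathrm{OPT}\le(1+2h\delta)K$, while its linear relaxation has value at least $hK/(1+2\delta)$.*

*Proof.* Create a store for every tuple $(A^1,\dots,A^h)$ that is $D$-compatible for some small $D$. The stores with $A^i=A$ form a region of $\Pi_i$. It has gain $q^{-TK}$ for each product in $L(A)$ and gain zero for all others.

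The $h$ lists of a store together contain at most $TK+h(|D|K+T\delta K/h)\le(1+2\delta)TK$ products. Carrying each of them to the extent $1/((1+2\delta)T)$ gives the stated fractional value.

An integral solution defines strategies $s_i$, where $s_i(A)$ consists of the listed products carried throughout the corresponding region. Its profit is $K\sum_i\mathrm{val}(s_i)$. Partition the products into $Y_1,\dots,Y_h$ by assigning each one independently and uniformly. By Lemma 1 and $h\delta<1$, some partition makes all sets $G(s_i,Y_i)$ dense. Lemma 3 gives a store with $A^i\in G(s_i,Y_i)$ for all $i$. This store carries the disjoint sets $s_i(A^i)\cap Y_i$, so $\sum_i(\mathrm{val}(s_i)-2\delta)\le1$. □

### 3.2 Unique Games and Influences

A *unique game* is a bipartite multigraph $(U,W,E)$ with a permutation $\pi_e$ of a label set $[p]$ on each edge. A labeling $\sigma$ *satisfies* $e=(u,w)$ if $\pi_e(\sigma(w))=\sigma(u)$. We use the Unique Games Theorem in the form derived from the conjecture by Khot and Regev.

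**Theorem 2 ([15] and [8, Section 3]).** *For every $\zeta>0$, there is $p$ such that the following cases are NP-hard to distinguish, for games with $p$ labels in which all vertices of $W$ have equal degree:*

1. *Some labeling satisfies all edges incident to a set $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$.*
2. *No labeling satisfies more than $\zeta|E|$ edges.*

Let $(\Omega,\nu)$ be a finite probability space, and let $f:\Omega^p\to[0,1]$ have Efron–Stein decomposition $\sum_Jf_J$ under $\nu^p$. The degree-$d$ influence of a coordinate $a$ is

$$\mathrm{Inf}^{\le d}_a(f)=\sum_{J\ni a,\ |J|\le d}\|f_J\|_2^2.$$

It is convex in $f$ and at most $1$. The influences of all coordinates sum to at most $d$.

**Theorem 3 ([13, Theorem 1.14 and Lemma 2.9]).** *Let $\mu$ be a distribution on $\Omega^h$ with all marginals equal to $\nu$. Suppose that its support is connected under changes of one entry at a time. For every $\gamma>0$, there are $\tau>0$ and $d$ such that the following holds for all $p$. If $f_1,\dots,f_h:\Omega^p\to[0,1]$ have means at least $\gamma$ and all their degree-$d$ influences are at most $\tau$, then*

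$$\mathbb E\prod_{i=1}^hf_i(y^i)>0,$$

*where the columns $(y^1_a,\dots,y^h_a)$, $a\in[p]$, are drawn independently from $\mu$.*

We take $\Omega=[T]\cup\{*\}$, with $\nu(*)=\delta$ and $\nu(t)=(1-\delta)/T$ for $t\in[T]$. For a small set $D$, define $\mu_D$ as the following mixture:

- For each $t\notin D$, with probability $\frac{1-\delta}{T(1-\delta/2)}$, start from $(t,\dots,t)$ and replace each entry independently by $*$ with probability $\delta/2$.
- For each $t\in D$ and $i\in[h]$, with probability $\frac{1-\delta}T$, put $t$ in entry $i$ and $*$ elsewhere.
- With the remaining probability, take $(*,\dots,*)$.

The first two cases have total probability at most $(1-\delta/2)+h|D|/T\le1$, so $\mu_D$ is well defined. Its marginals equal $\nu$. Its support is closed under replacing an entry by $*$, and is therefore connected. If a tuple in the support has two or more entries other than $*$, they all equal the same $t\notin D$.

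### 3.3 The Reduction

*Proof of Theorem 1.* Put $M'=M(\lfloor1/\delta\rfloor+1)$ and $\gamma=\delta/M'$. Choose $\tau$ and $d$ so that Theorem 3 holds for each of the finitely many distributions $\mu_D$. Take a game from Theorem 2 with

$$\zeta\le\min\Big\{\delta,\ \frac{\delta\tau^2}{4hM'd}\Big\}.$$

Its number $p$ of labels depends only on $h$ and $\varepsilon$. For $y\in\Omega^p$, write $(y\circ\pi)_a=y_{\pi(a)}$.

*Construction.* The products are those of Section 3.1. Grouping $\Pi_i$ has a region $(i,w,y,A)$ for each $w\in W$, $y\in\Omega^p$, and table $A$. This region has gain

$$\omega(y)=\frac{\nu^p(y)}{|W|\,q^{TK}}$$

for each product in $L(A)$, and gain zero for all other products. There is a store for every tuple $(e_i,y^i,A^i)_{i\in[h]}$ such that, for some $u\in U$ and some small $D$,

- all edges $e_i=(u,w_i)$ are incident to $u$,
- every column $(y^1_a,\dots,y^h_a)$ lies in the support of $\mu_D$, and
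- the tables $A^1,\dots,A^h$ are $D$-compatible.

In grouping $\Pi_i$, this store belongs to the region $(i,w_i,y^i\circ\pi_{e_i},A^i)$.

Any $h$ identical triples form a store, with $D=\emptyset$. Thus, for each $(w,y,A)$, some store lies in all $h$ regions $(i,w,y,A)$. In particular, no region is empty. The numbers $\omega(y)$ sum to $1$ over the regions of each grouping, so $V_i=K$.

*Size.* There are at most $N q^{hTK}$ stores, where $N=|E|^h(T+1)^{hp}$. Let $c=1/(2hT\ln q)$. Choose $m\ge N^2$, polynomial in $N$ and large enough that $K(m)\le c\ln m$. Carry out the construction with $K=K(m)$. Since $q^{hTK}\le\sqrt m$, it has at most $m$ stores. Duplicate a store until there are exactly $m$. The construction takes polynomial time and uses $qTK$ products.

*Completeness.* Suppose that $\sigma$ and $W'$ are as in the first case of Theorem 2. Put $K'=K-\lfloor\delta K\rfloor$. If $w\in W'$ and $y_{\sigma(w)}=t\ne*$, region $(i,w,y,A)$ requests the products $(t,l,A_{tl})$ with $l\le K'$. Other regions request nothing. Every store carries all products requested by its regions.

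Consider a store as above. If $w_i\in W'$, then $(y^i\circ\pi_{e_i})_{\sigma(w_i)}=y^i_{\sigma(u)}$. Hence, if two or more of its regions make requests, they all use the same row $t\notin D$. By compatibility, the store carries at most

$$K'+(h-1)\lfloor\delta K/h\rfloor\le K$$

products. The solution is therefore feasible. Each grouping earns at least $(1-\zeta)(1-\delta)K'\ge(1-\delta)^3K\ge(1-\varepsilon)K$.

*Soundness.* Suppose that the second case of Theorem 2 holds, and consider any solution. Let $s_{i,w,y}(A)$ be the set of products in $L(A)$ carried throughout region $(i,w,y,A)$. Each $s_{i,w,y}$ is a strategy, and

$$\frac{\text{profit}}K=\sum_{i=1}^h\mathbb E_{w,y}\,\mathrm{val}(s_{i,w,y}), \tag{2}$$

where $w$ is uniform and $y\sim\nu^p$.

Say that $(i,w,y)$ *fails* for a partition $Y_1,\dots,Y_h$ of the products if $G(s_{i,w,y},Y_i)$ is not dense. By Lemma 1 and averaging, we can fix a partition with $\sum_i\Pr_{w,y}[(i,w,y)\text{ fails}]\le h\delta$. Replace each failing strategy by the strategy that always selects $\emptyset$. This lowers the right-hand side of (2) by at most $h\delta$, and all sets $G(s_{i,w,y},Y_i)$ are now dense.

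The *class* of $(i,w,y)$ consists of the type of $G(s_{i,w,y},Y_i)$ and the *level* $\lfloor\mathrm{val}(s_{i,w,y})/\delta\rfloor$. There are at most $M'$ classes. For a class $\theta$, define

$$f_{w,i,\theta}(y)=\mathbf 1[(i,w,y)\text{ has class }\theta],\qquad f_{u,i,\theta}(y)=\mathbb E_{e=(u,w)}\,f_{w,i,\theta}(y\circ\pi_e),$$

where $e$ is a uniform edge at $u$. Call $u$ *influential* if some $f_{u,i,\theta}$ has a coordinate of degree-$d$ influence greater than $\tau$. Throughout, a random $u$ is the endpoint of a uniform edge.

We claim that $\Pr[u\text{ is influential}]\le\delta$. Label each influential $u$ with such a coordinate $a$. By convexity, at least a fraction $\tau/2$ of the edges $e=(u,w)$ satisfy

$$\mathrm{Inf}^{\le d}_{\pi_e^{-1}(a)}(f_{w,i,\theta})\ge\tau/2 .$$

For each $w$, at most $2hM'd/\tau$ coordinates have degree-$d$ influence at least $\tau/2$ on one of its functions. Label $w$ with a uniformly chosen one, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\Pr[u\text{ is influential}]\cdot\tau^2/(4hM'd)$. It is also at most $\zeta$, which proves the claim.

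Now fix a vertex $u$ that is not influential, and let

$$\alpha_{u,i}=\mathbb E_{e=(u,w),\,y}\,\mathrm{val}(s_{i,w,y}).$$

Among the classes $\theta$ with $\mathbb Ef_{u,i,\theta}\ge\gamma$, let $\theta_i$ be one of highest level. Such a class exists, because the classes below this bound have total probability at most $M'\gamma=\delta$. For the same reason, if $\theta_i$ has level $\ell_i$, then $\alpha_{u,i}\le(\ell_i+1)\delta+\delta$. Every strategy of class $\theta_i$ thus has value at least $\alpha_{u,i}-2\delta$.

Let $D$ be the small set that Lemma 3 provides for the types in $\theta_1,\dots,\theta_h$. Apply Theorem 3 to $\mu_D$ and the functions $f_{u,i,\theta_i}$. It gives strings $y^1,\dots,y^h$, with all columns in the support of $\mu_D$, such that $f_{u,i,\theta_i}(y^i)>0$ for every $i$. So there are edges $e_i=(u,w_i)$ for which $(i,w_i,y^i\circ\pi_{e_i})$ has class $\theta_i$. Let $s_i$ be the strategy of this triple.

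By the choice of $D$, there are $D$-compatible tables $A^i\in G(s_i,Y_i)$. Then $(e_i,y^i,A^i)_{i\in[h]}$ is a store, and it carries the pairwise disjoint sets $s_i(A^i)\cap Y_i$. Its capacity gives

$$1\ge\sum_i(\mathrm{val}(s_i)-2\delta)\ge\sum_i\alpha_{u,i}-4h\delta .$$

For influential $u$, we use $\sum_i\alpha_{u,i}\le h$. Since all vertices of $W$ have equal degree, (2) now yields

$$\frac{\text{profit}}K\le h\delta+\mathbb E_u\sum_i\alpha_{u,i}\le h\delta+(1+4h\delta)+h\delta=1+\varepsilon. \qquad\square$$

**Corollary 1.** *Fix $K$ and a rational $\lambda\in(0,1]$. For two groupings with $V_2/V_1=\lambda$, the ratio $1+\lambda$ is achievable in polynomial time, and every smaller constant ratio is NP-hard.*

*Proof.* The upper bound follows from (1). For the lower bound, multiply the gains of $\Pi_2$ in Theorem 1 by $\lambda$. The optimum is then either at least $(1-\varepsilon)(1+\lambda)K$ or at most $(1+\varepsilon)K$. □

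## 4 Algorithmic Approaches

The algorithms in this section are standard. They show that the lower bound is tight, both in the ratio and in the order of the capacity.

### 4.1 Optimizing One Hierarchy at a Time

Fix a finite partially ordered set $P$. A *$P$-instance* has one grouping $\Pi_i$ for each $i\in P$, where $\Pi_i$ refines $\Pi_{i'}$ whenever $i\le i'$. The *width* of $P$ is the size of a largest antichain. For example, single stores, districts, formats, and the set of all stores give an order of width two.

**Theorem 4.** *Let $P$ have width $h$.*

1. *There is a polynomial-time $h$-approximation for $P$-instances if $K$ is fixed, if $n=O(\log m)$, or if $P$ is an antichain.*
2. *If $h\ge2$ and $\varepsilon>0$, there is $c>0$ such that ratio $h-\varepsilon$ is NP-hard for every $c$-bounded capacity, even with $n=O(K)$.*

*In particular, for fixed $K$, the approximation threshold is $h$.*

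*Proof.* By Dilworth's theorem, $P$ splits into $h$ chains. As in (1), it suffices to optimize the gains of each chain separately and return the best of the $h$ solutions. Chains with one element were handled in Section 2.

The regions of a longer chain form a forest, in which the children of a region are its parts in the next finer grouping. For a set $S$ of at most $K$ products, compute

$$F(R,S)=\sum_{j\in S}g_{jR}+\sum_{R'\text{ child of }R}\ \max_{S'\supseteq S,\ |S'|\le K}F(R',S').$$

In any solution, the sets of products carried throughout the regions grow from the roots to the leaves. Conversely, any such growing family can be carried by giving each store the set of its leaf. The optimum is thus the sum of $\max_SF(R,S)$ over the roots $R$. The number of sets $S$ is polynomial if $K$ is fixed or $n=O(\log m)$.

For the second statement, place the groupings of Theorem 1 on a largest antichain. Use the partition into single stores for every element strictly below a member of the antichain. Use the partition with one region for all remaining elements. Give these additional groupings zero gains. The result is a $P$-instance with the same optimum, and the gap in Theorem 1 can be made arbitrarily close to $h$. □

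### 4.2 Proportional Gains

In the experiments of [3], the common profit of a product is roughly $b$ times the sum of its local profits, where $b$ measures the economies of scale. Accordingly, consider instances with local profits $v_{jk}\ge0$ and $h$ further groupings whose gains are

$$g_{jR}=(b-1)\sum_{k\in R}v_{jk}.$$

**Theorem 5.** *Fix $K$, $h\ge2$, and a rational $b>1$. For these instances, the ratio $(1+h(b-1))/b$ is achievable in polynomial time, and every smaller constant ratio is NP-hard. For two groupings, the threshold is $2-1/b$.*

*Proof.* Suppose that an optimal solution earns local profit $\Lambda$ and regional gains $B$. Then $B\le h(b-1)\Lambda$. For each $i$, solve the chain formed by $\Pi_i$ and the single stores exactly, as in Theorem 4. The best of these solutions earns at least $\Lambda+B/h$. The ratio $(\Lambda+B)/(\Lambda+B/h)$ increases with $B$, so it is at most $(1+h(b-1))/b$.

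For the lower bound, take the instance of Section 3.3. For each $(w,y,A)$, select one store that lies in all $h$ regions $(i,w,y,A)$. Give it local profit $\omega(y)$ for the products in $L(A)$, and set all other local profits to zero. Every region contains exactly one selected store, so the proportional gains are $b-1$ times the original gains.

The local profit of any solution is at most $K$, and it is at least the solution's original profit from $\Pi_1$. The optimum is therefore either at least $(1-\varepsilon)(1+h(b-1))K$ or at most $K+(b-1)(1+\varepsilon)K\le(1+\varepsilon)bK$. □

### 4.3 Large Capacities

Randomized rounding [17] with one shared threshold per product shows that the logarithmic range in Theorem 1 cannot be extended by more than a constant factor.

**Proposition 2.** *Let $0<\varepsilon<1$ and $K\ge2\varepsilon^{-2}\ln(m/\varepsilon)$. For any groupings, a randomized polynomial-time algorithm has expected profit at least $(1-\varepsilon)^2\,\mathrm{OPT}$.*

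*Proof.* Let $(x,z)$ be an optimal solution of the linear relaxation. Draw independent uniform numbers $\xi_j\in[0,1]$. Store $k$ selects product $j$ if $\xi_j<(1-\varepsilon)x_{jk}$. A store that selects more than $K$ products is left empty.

All stores of $R$ select $j$ with probability at least $(1-\varepsilon)z_{jR}$. The number of other products that a store selects is independent of $\xi_j$ and has mean at most $(1-\varepsilon)K$. By the Chernoff bound, it reaches $K$ with probability at most

$$\big(e^{\varepsilon}(1-\varepsilon)\big)^K\le e^{-\varepsilon^2K/2}\le\varepsilon/m.$$

By a union bound over the stores of $R$, the gain $g_{jR}$ is earned with probability at least $(1-\varepsilon)^2z_{jR}$. □

## 5 Conclusion

With additive gains for crossing sub-regions, the method of [3] has the best possible ratio for all capacities up to $c\ln m$, unless P = NP. For fixed capacity, each further crossing hierarchy raises the threshold by one, whereas further nested levels leave it unchanged.

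Our constant $c$ is small, and the best ratio as a function of $K/\ln m$ remains open between the ranges of Theorem 1 and Proposition 2. Our instances also use only some combinations of regions. It would be interesting to settle the case in which every district contains a store of every format.
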